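# SHORT CONVERGENCE PROOFS FOR GENERALIZED PROXIMAL POINT ALGORITHMS AND THEIR BUNDLE IMPLEMENTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorem of Chrétien and Hero for the *generalized proximal point* algorithm. The objective is locally Lipschitz with bounded level sets, and the regularization is locally Lipschitz, nonnegative and zero exactly on the diagonal. With bounded relaxation parameters and under subdifferential domination, every accumulation point is stationary. The proof adapts a known majorization argument and needs no asymptotic regularity. We also give a short, self-contained proof of the companion theorem for the bundle implementation, which further assumes a quasisymmetric regularization and parameters bounded away from zero. That theorem requires two misprints to be corrected, and examples show that it fails if either is kept.

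**Key words.** proximal point, bundle methods, nonsmooth regularization, subdifferential domination

**AMS subject classifications.** 49J52, 65K05, 90C26, 90C30

## 1. Introduction.

This paper concerns two methods for the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is locally Lipschitz but need not be smooth or convex. The *proximal point* algorithm of Martinet [9] and Rockafellar [11] repeatedly minimizes $f$ plus a quadratic penalty. Chrétien and Hero [2] replace this penalty by a general regularization $\Psi$, so that $x^{k+1}$ minimizes $f(\cdot)+\lambda_k\Psi(x^k,\cdot)$.

Their main result [2, Theorem 3.6] says that accumulation points are stationary under a condition called *subdifferential domination*, when the $\lambda_k$ are bounded above and away from zero. Their proof first obtains $|x^{k+1}-x^k|\to0$ by nested extraction of subsequences, and then passes to the limit in both iterates. Their later analysis of Kullback regularizations [3] also compares successive iterates.

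We show that this comparison is unnecessary, because only the value $f(x^{k+1})$ matters. This way of passing to the limit is not ours. It appears in the closest earlier work, the proof of Theorem 1 of Razaviyayn, Hong and Luo [10], and we claim no improvement on that step. Their theorem does not contain the present one: it requires a fixed surrogate with the same directional derivatives as $f$, which excludes $\Psi(x,y)=|x-y|$. Combined with a one-line form of the domination argument of [2], however, their step proves the whole theorem in a few lines.

More work is needed for the bundle implementation [2, Theorem 4.5]. Its proof in [2] uses Kiwiel's recursive estimate for the value of the quadratic subproblem [7, 8] and adapts three further lemmas of [8]. It treats finitely and infinitely many serious steps separately, and it counts resets. We replace this by one argument. Near a point with a descent direction for the regularized function, the subgradients produced by consecutive null steps are eventually a fixed distance apart. So there are boundedly many of them, and the next serious step lowers $f$ by a fixed amount.

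Comparing a new cut with all retained cuts and then using compactness is the classical cutting plane argument of Cheney and Goldstein [1] and Kelley [6]; see [5, Chapter IX] for its use with bundles of subgradients. What we add is that it survives the deletion rule and the changing regularization, and that it makes the reset analysis unnecessary. We know of no proofs of the two theorems other than those in [2].

Section 2 states the assumptions and section 3 proves the main theorem. Section 4 treats the bundle method. Section 5 gives the examples that explain the two corrections.

We use the following notation. For a locally Lipschitz function $\varphi$, Clarke's derivative and subdifferential are

$$\varphi^\circ(x;d)=\limsup_{z\to x,\ \tau\downarrow0}\frac{\varphi(z+\tau d)-\varphi(z)}{\tau},\qquad \partial\varphi(x)=\{g\mid\langle g,d\rangle\le\varphi^\circ(x;d)\ \ \forall d\}. \tag{1.2}$$

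The point $x$ is *stationary* if $0\in\partial\varphi(x)$, that is, if $\varphi^\circ(x;d)\ge0$ for all $d$. The Goldstein subdifferential is $\partial_a\varphi(x)=\operatorname{conv}\bigcup_{|z-x|\le a}\partial\varphi(z)$. In $\Psi^\circ(x,y;d)$, $\partial\Psi(x,y)$ and $\partial_a\Psi(x,y)$, the operation is applied to $\Psi(x,\cdot)$ at $y$.

The proof of the main theorem uses only the definitions (1.2). Section 4 also uses these basic facts [4, sections 2.1 and 2.3]:

- The set $\partial\varphi(x)$ is nonempty, convex and compact, and is bounded by any Lipschitz constant of $\varphi$ near $x$.
- We have $\varphi^\circ(x;d)=\max_{g\in\partial\varphi(x)}\langle g,d\rangle$, and this is upper semicontinuous in $x$.
- We have $\partial(\varphi+t\psi)(x)\subset\partial\varphi(x)+t\,\partial\psi(x)$.

## 2. Generalized Proximal Point Algorithms.

The following assumptions are those of [2], and they hold throughout.

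**Assumptions 1** (Objective function). The function $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz and its level sets $\{f\le c\}$ are bounded.

**Assumptions 2** (Regularization function). The function $\Psi:\mathbb R^n\times\mathbb R^n\to[0,\infty)$ is locally Lipschitz, and $\Psi(x,y)=0$ if and only if $x=y$.

For $t\ge0$, put $p_t(x,y)=f(y)+t\Psi(x,y)$ and $P_t(x)=\operatorname{argmin}_y p_t(x,y)$. The set $P_t(x)$ is nonempty, since $p_t(x,\cdot)$ is continuous with bounded level sets. We call $x$ a *fixed point* of $P_t$ if $x\in P_t(x)$.

**Definition 2.1.** *Given $x^1$ and parameters $\lambda_k\ge0$, the generalized proximal point algorithm chooses*

$$x^{k+1}\in P_{\lambda_k}(x^k). \tag{2.1}$$

## 3. Convergence.

We first record how domination is used, and then prove the main theorem.

### 3.1. Optimality conditions.

**Definition 3.1.** *Let $t\ge0$. We say that $f$ dominates $t\Psi$ at $x$ if*

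$$|f^\circ(x;d)|>t\,|\Psi^\circ(x,x;d)|\quad\text{whenever } f^\circ(x;d)<0. \tag{3.1}$$

Subdifferential domination in [2] asks for this inequality in every direction, where $d=0$ must be excluded if the condition is ever to hold. It therefore implies (3.1).

**Lemma 3.2.** *Suppose that $f$ dominates $t\Psi$ at $x$ and that*

$$f^\circ(x;d)+t\,\Psi^\circ(x,x;d)\ge0\qquad\forall d\in\mathbb R^n. \tag{3.2}$$

*Then $x$ is a stationary point of $f$.*

*Proof.* If $f^\circ(x;d)<0$ for some $d$, then (3.1) makes the left side of (3.2) less than $f^\circ(x;d)+|f^\circ(x;d)|=0$. □

### 3.2. Main result.

The next statement contains [2, Theorem 3.6]. It drops the hypothesis $\inf_k\lambda_k>0$ made there.

**Theorem 3.3.** *Let Assumptions 1 and 2 hold, let $(\lambda_k)$ be nonnegative and bounded, and put $\lambda^+=\limsup_k\lambda_k$. Then every accumulation point $x^*$ of the sequence (2.1) is a fixed point of $P_{\lambda^+}$. If $f$ dominates $\lambda^+\Psi$ at the fixed points of $P_{\lambda^+}$, then $x^*$ is a stationary point of $f$.*

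*Proof.* By (2.1) and $\Psi\ge0$,

$$f(x^{k+1})\le f(y)+\lambda_k\Psi(x^k,y)\qquad\forall y.$$

The choice $y=x^k$ shows that $f(x^k)$ is nonincreasing. By continuity of $f$, the left side is therefore at least $f(x^*)$. Taking the upper limit along a subsequence on which $x^k\to x^*$ gives

$$f(x^*)\le f(y)+\lambda^+\Psi(x^*,y)\qquad\forall y.$$

Since $\Psi(x^*,x^*)=0$, this says that $x^*\in P_{\lambda^+}(x^*)$. Now put $y=x^*+\tau d$, subtract $f(x^*)$, divide by $\tau$ and let $\tau\downarrow0$. By (1.2) we obtain (3.2) at $x^*$ with $t=\lambda^+$, and Lemma 3.2 applies. □

## 4. Bundle implementations.

We now establish (3.2) at the accumulation points of the bundle method of [2], whose structure comes from Kiwiel [8].

### 4.1. Background.

Put

$$G_t(x,y)=\partial f(y)+t\,\partial\Psi(x,y)\ \supset\ \partial p_t(x,y).$$

The left side of (3.2) is the support function of the compact convex set $G_t(x,x)$. Hence (3.2) is equivalent to $0\in G_t(x,x)$.

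The method produces centers $x^j$, trial points $y^j$ and subgradients

$$g^j\in G_{\mu_j}(x^j,y^j). \tag{4.1}$$

Here $\mu_j=\lambda_j$, except that $\mu_j=\lambda_{j-1}$ is also allowed when iteration $j-1$ is a null step. Both indexings occur in [2].

At iteration $k$, the *linearization error* at a trial point $y$ is

$$\alpha_k(y)=|f(x^k)-p_{\lambda_k}(x^k,y)-\langle g,x^k-y\rangle|.$$

The vector $g$ may be the subgradient stored with $y$ or any element of $G_{\lambda_k}(x^k,y)$; the choice will not matter. The *locality measure* of an index $j\le k$ is

$$s_j^k=|y^j-x^j|+\sum_{i=j}^{k-1}|x^{i+1}-x^i|.$$

It bounds both $|x^j-x^k|$ and $|y^j-x^k|$. We need one more hypothesis from [2].

**Assumptions 3** (Quasisymmetry). There is a function $q:\mathbb R_+^2\to\mathbb R_+$, nondecreasing in each variable and continuous at $(0,0)$, with $q(0,0)=0$, such that

$$\partial_a\Psi(x,y)\subset-\partial_{q(a,|x-y|)}\Psi(y,x)\qquad\forall x,y\in\mathbb R^n,\ a\ge0.$$

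### 4.2. The regularized bundle method.

**Algorithm 1.**

**Step 0** *(Initialization).* Fix $m_R,\kappa\in(0,1)$ and $m_\alpha,m_a>0$. Take $y^1=x^1$, $g^1$ as in (4.1), $J^1=\{1\}$ and $t^1=1$. Each iteration $k=1,2,\dots$ begins with $J=J^k$.

**Step 1** *(Direction finding).* Let $(u_j)_{j\in J}$ minimize $\frac12|\sum u_jg^j|^2+\sum u_j\alpha_k(y^j)$ subject to $u_j\ge0$ and $\sum u_j=1$. Put

$$d=-\sum_{j\in J} u_jg^j,\qquad v=-|d|^2-\sum_{j\in J} u_j\alpha_k(y^j),\qquad a=\max_{j\in J}s_j^k.$$

**Step 2** *(Deletion).* If $|d|>m_aa$, put $d^k=d$ and $v^k=v$, and go to Step 3. Otherwise, stop if $a=0$. If $a>0$, delete from $J$ an index with $s_j^k=a$ and return to Step 1.

**Step 3** *(Line search).* Find $y^{k+1}=x^k+\tau d^k$ with $0<\tau\le1$, and $g^{k+1}$ as in (4.1), giving one of two outcomes.

*Serious step:* $x^{k+1}=y^{k+1}$, $t^{k+1}=1$, and

$$f(x^{k+1})+\lambda_k\Psi(x^k,x^{k+1})\le f(x^k),\qquad\text{with }\ \tau\ge t^k\ \text{ or }\ \alpha_k(y^{k+1})>m_\alpha|v^k|. \tag{4.2}$$

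*Null step:* $x^{k+1}=x^k$, $t^{k+1}=\kappa t^k$, and

$$\tau\le t^k,\qquad\langle g^{k+1},d^k\rangle-\alpha_k(y^{k+1})\ge m_Rv^k. \tag{4.3}$$

**Step 4** *(Updating).* Put $J^{k+1}=J\cup\{k+1\}$.

This is Algorithm 1 of [2] with its bookkeeping removed. By induction, the number $a^k$ used there equals $\max_{j\in J}s_j^k$, so the reset indicator only repeats a computation. An infinite run with a positive stopping tolerance is also one with tolerance zero. Our $J^k$ is the bundle before deletions, so $k\in J^k$.

As in [2], the convergence theorem concerns an infinite run. The semidifferentiability hypothesis of [2] serves only for termination of the line search, and we do not use it.

We correct two misprints, in each case following the formula used in the proof in [2].

1. After a serious step, the stored subgradient is taken at the new center, as in [2, (4.16)]. Formula [2, (4.11)] has the old center.
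2. Domination is assumed where $0\in\partial f(x)+\lambda^+\partial\Psi(x,x)$, as in [2, (4.29)]. The factor $\lambda^+$ is missing from this inclusion in [2, Theorem 4.5], though the parenthesis after it refers to $p_{\lambda^+}$.

Section 5 shows that the theorem is false without either correction.

### 4.3. Convergence.

Let Assumptions 1–3 hold, and fix an infinite run with $\lambda_k\ge0$ and

$$\lambda^+=\limsup_{k\to\infty}\ \max_{j\in J^k}\lambda_j<\infty. \tag{4.4}$$

Since $k\in J^k$, the sequence $(\lambda_k)$ is bounded. No step increases $f$, so the centers stay in the compact set $S=\{f\le f(x^1)\}$.

**Lemma 4.1.** *Every execution of Step 1 gives*

$$\langle g^j,d\rangle-\alpha_k(y^j)\le v\le-|d|^2\qquad\forall j\in J. \tag{4.5}$$

*Moreover, there is $L>0$ such that $|g^k|\le L$, $|d^k|\le L$ and $\alpha_k(y^j)\le2L|y^j-x^k|$ for all $k$ and all $j\le k+1$.*

*Proof.* At the minimizer $u$, the derivative of the objective of Step 1 toward the $j$th vertex of the simplex is $v-\langle g^j,d\rangle+\alpha_k(y^j)$. It is nonnegative, which gives (4.5).

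Let $i$ be the index created by the last serious step before iteration $k$, or $i=1$ if there is none. Then $y^i=x^i=x^k$, so $\alpha_k(y^i)=0$. The locality measure of $i$ has stayed zero, so $i$ has not been deleted. Thus (4.5) gives $|d^k|\le|g^i|$.

Since $g^i\in G_{\lambda_i}(x^k,x^k)$ and $x^k\in S$, the directions are bounded. All centers and trial points therefore lie in an open ball $B$. Take $L=L_f+L_\Psi\sup_k\lambda_k$, where $L_f$ and $L_\Psi$ are positive Lipschitz constants of $f$ on $B$ and of $\Psi$ on $B\times B$. □

The next lemma is all that we need to know about deletions.

**Lemma 4.2.** *Suppose that (3.2) fails at a point $x^*$ for $t=\lambda^+$. Then there are $\rho>0$ and $K$ such that, at every iteration $k\ge K$ with $|x^k-x^*|\le\rho$, no index with $s_j^k\le\rho$ is deleted and $|d^k|>m_a\rho$.*

*Proof.* Let $e$ be a unit vector violating (3.2), and put $F=f^\circ(x^*;e)$ and $H=\Psi^\circ(x^*,x^*;e)$. We have $H\ge0$, because $x^*$ minimizes $\Psi(x^*,\cdot)$. Since $F+\lambda^+H<0$, there is $\eta>0$ with

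$$(F+\eta)+(\lambda^++\eta)(H+\eta)\le-\eta. \tag{4.6}$$

If $x$ and $y$ are within distance $\sigma\ge0$ of $x^*$, quasisymmetry gives

$$\partial\Psi(x,y)\subset\partial_\sigma\Psi(x,x^*)\subset-\partial_{q(\sigma,\sigma)}\Psi(x^*,x)\subset-\partial_{q(\sigma,\sigma)+\sigma}\Psi(x^*,x^*).$$

For $\sigma=0$ this says that $\partial\Psi(x^*,x^*)$ is symmetric, so $\Psi^\circ(x^*,x^*;-e)=H$. In general, it bounds $\Psi^\circ(x,y;e)$ by the supremum of $\Psi^\circ(x^*,w;-e)$ over $|w-x^*|\le q(\sigma,\sigma)+\sigma$. By upper semicontinuity, every sufficiently small $\rho>0$ thus satisfies

$$f^\circ(y;e)\le F+\eta,\qquad\Psi^\circ(x,y;e)\le H+\eta\qquad\text{for }|x-x^*|,\,|y-x^*|\le2\rho. \tag{4.7}$$

Choose $K$ so that $\lambda_j\le\lambda^++\eta$ whenever $j\in J^k$ and $k\ge K$; this includes every $j\ge K$. For these indices $\mu_j\le\lambda^++\eta$ as well, except possibly for the finitely many $j\le K$ created by null steps. Those have $s_j^k\ge|y^j-x^j|>0$. Fix $\rho$ smaller than these finitely many distances, satisfying (4.7) and $m_a\rho<\eta$.

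Now let $k\ge K$ and $|x^k-x^*|\le\rho$, and suppose that Step 1 is executed with $a\le\rho$. For each $j\in J$, both $x^j$ and $y^j$ are within $2\rho$ of $x^*$, and $\mu_j\le\lambda^++\eta$. By (4.1), (4.6) and (4.7), $\langle g^j,e\rangle\le-\eta$. Hence

$$|d|\ge\langle d,e\rangle\ge\eta>m_a\rho\ge m_aa,$$

and $d$ is accepted. Deletion therefore occurs only when $a>\rho$, and it removes an index with $s_j^k=a$. A direction accepted with $a>\rho$ also satisfies $|d|>m_aa>m_a\rho$. □

**Theorem 4.3.** *Let Assumptions 1–3 hold, and consider an infinite run of Algorithm 1 with $\lambda_k\ge\lambda>0$ and with $\lambda^+$ in (4.4) finite. Then every accumulation point $x^*$ of $(x^k)$ satisfies*

$$0\in\partial f(x^*)+\lambda^+\partial\Psi(x^*,x^*).$$

*If $f$ dominates $\lambda^+\Psi$ at the points satisfying this inclusion, then $x^*$ is a stationary point of $f$.*

*Proof.* By Lemma 3.2, it suffices to prove (3.2) at $x^*$ with $t=\lambda^+$. Suppose that it fails, and take $\rho$ and $K$ from Lemma 4.2. Call iteration $k$ *close* if $k\ge K$ and $|x^k-x^*|\le\rho$. There are infinitely many close iterations. With $\epsilon=m_a\rho$, each has $|d^k|>\epsilon$ and $|v^k|>\epsilon^2$. Choose $r\in(0,\rho]$ and a positive integer $M$ such that

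$$4Lr\le(1-m_R)\epsilon^2,\qquad2Lr\le m_\alpha\epsilon^2,\qquad\kappa^ML\le r.$$

*Strings of close null steps have bounded length.* Consider consecutive close null steps, and discard the first $M$. Each remaining step $k$ has $t^k\le\kappa^M$, so $|y^{k+1}-x^k|\le r$.

Let $j<k$ be two remaining steps. The center does not move, so the locality measure of index $j+1$ stays at most $r$. By Lemma 4.2, this index is still present when $d^k$ is computed. Subtracting (4.5) for this index from (4.3), and using Lemma 4.1, we get

$$\langle g^{k+1}-g^{j+1},d^k\rangle\ge(1-m_R)|v^k|-\alpha_k(y^{j+1})\ge4Lr-2Lr=2Lr.$$

Since $|d^k|\le L$, it follows that $|g^{k+1}-g^{j+1}|\ge2r$. By comparison of volumes, a ball of radius $L$ contains at most $(1+L/r)^n$ points separated in this way. The string thus has length at most $N=M+(1+L/r)^n$.

*Close serious steps lower $f$ by a fixed amount.* A close null step is followed by a close iteration, so the bound just proved yields infinitely many close serious steps. Let $k$ be one of them. The null steps immediately preceding it have the same center, so all but at most $K$ of them are close. Hence $t^k\ge\kappa^{K+N}$.

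If $\tau\ge t^k$ in (4.2), then $|x^{k+1}-x^k|\ge\kappa^{K+N}\epsilon$. Otherwise,

$$2L|x^{k+1}-x^k|\ge\alpha_k(y^{k+1})>m_\alpha\epsilon^2\ge2Lr.$$

In both cases $|x^{k+1}-x^k|\ge c$, where $c=\min\{\kappa^{K+N}\epsilon,\,r\}$. On the compact set $\{(x,y)\in S\times S\mid |x-y|\ge c\}$, the function $\Psi$ has a positive minimum $\gamma$. By (4.2), $f(x^{k+1})\le f(x^k)-\lambda\gamma$.

This happens infinitely often, and $f(x^k)$ never increases. That is impossible, since $f$ is bounded below on $S$. □

The bound $N$ grows exponentially with $n$, which is harmless here. Kiwiel's estimate remains preferable for complexity bounds and for methods that aggregate subgradients.

## 5. Examples.

We show that [2, Theorem 4.5] fails if either misprint is kept, with domination required in all nonzero directions and stopping tolerance zero. In both examples $n=1$, and Assumptions 1–3 hold with $q(a,b)=a$. The functions are continuous and piecewise polynomial, so the semidifferentiability hypothesis of [2] holds too.

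**Example 1** (Subgradient at the old center). Take $f(x)=|x|$, $\Psi(x,y)=\frac12(x-y)^2$, $\lambda_k=\frac32$ and $x^1=3$. Domination is required only at $0$, where it holds.

The first step is serious, with $d^1=-1$ and $x^2=2$. The old center gives $g^2=1+\frac32(2-3)=-\frac12$. While the center is $2$, this index is never deleted and has zero linearization error, so (4.5) forces $d\ge0$. The method cannot stop, because $a=0$ means $J=\{2\}$ and $d=\frac12$.

Every later line search is therefore along some $d>0$. No serious step is possible, and (4.3) holds for all $\tau\le t^k$. The sequence stays at the nonstationary point $2$.

**Example 2** (The missing factor). Take $f(x)=\min\{4|x|,\,2|x|+2\}$, $\Psi(x,y)=|x-y|$, $\lambda_k=3$, $x^1=3$ and $g^1=5$. The inclusion $0\in\partial f(x)+\partial\Psi(x,x)$ holds only at $0$. There $f$ dominates $3\Psi$, since $4|d|>3|d|$ for $d\ne0$.

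However, $3$ is the unique minimizer of $p_3(3,\cdot)$, so no serious step occurs. For small $\tau$ the linearization error is zero and $g^{k+1}d^k>0$, so (4.3) holds. The method cannot stop, because $a=0$ means $J=\{1\}$ and $d=-5$. The sequence stays at the nonstationary point $3$.

## 6. Conclusion.

Both convergence theorems of [2] reduce to the directional inequality (3.2), from which domination gives stationarity in one line. For the exact method with bounded parameters, (3.2) follows from monotonicity of the objective values. For the corrected bundle method, under quasisymmetry and with parameters also bounded away from zero, it follows from the separation of the subgradients produced by null steps. Neither proof relies on a convergence result from elsewhere.

## REFERENCES

[1] E. W. Cheney and A. A. Goldstein. Newton's method for convex programming and Tchebycheff approximation. *Numerische Mathematik*, 1:253–268, 1959.

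[2] S. Chrétien and A. O. Hero. Generalized proximal point algorithms and bundle implementations. Manuscript, Department of Electrical Engineering and Computer Science, University of Michigan.

[3] S. Chrétien and A. O. Hero. On EM algorithms and their proximal generalizations. arXiv:1201.5912.

[4] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley-Interscience, 1983.

[5] J.-B. Hiriart-Urruty and C. Lemaréchal. *Convex Analysis and Minimization Algorithms II*. Springer, 1993.

[6] J. E. Kelley. The cutting-plane method for solving convex programs. *Journal of the Society for Industrial and Applied Mathematics*, 8:703–712, 1960.

[7] K. C. Kiwiel. An aggregate subgradient method for nonsmooth convex minimization. *Mathematical Programming*, 27:320–341, 1983.

[8] K. C. Kiwiel. A linearization algorithm for nonsmooth minimization. *Mathematics of Operations Research*, 10(2):185–194, 1985.

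[9] B. Martinet. Régularisation d'inéquations variationnelles par approximations successives. *Revue Française d'Informatique et de Recherche Opérationnelle*, 4(R-3):154–158, 1970.

[10] M. Razaviyayn, M. Hong, and Z.-Q. Luo. A unified convergence analysis of block successive minimization methods for nonsmooth optimization. *SIAM Journal on Optimization*, 23(2):1126–1153, 2013. arXiv:1209.2385.

[11] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14:877–898, 1976.
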